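\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[text={5.9in,8.4in},centering]{geometry}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\top}
\newcommand{\TV}{d_{\rm TV}}
\newcommand{\Law}{\operatorname{Law}}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title[Gaussian bounds and linear guiding]{An exact criterion for small-time Gaussian bounds for analytic elliptic and hypo-elliptic diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

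\begin{abstract}
Let $X$ be a diffusion whose coefficients are real-analytic near a point $x_0$, and let $L$ be a matrix. We determine when $LX_t$ is approximately Gaussian for small $t$, uniformly over starting points near $x_0$. No ellipticity, H\"ormander or constant rank condition is assumed. The answer depends on a Kalman rank condition and on one rational number $\beta^*\ge0$ computed from the coefficients. Asymptotic normality holds if and only if the rank condition holds and $\beta^*<1/2$. Apart from an exponentially small mass, two-sided Gaussian bounds then hold out to order $t^{\beta^*-1/2}$ standard deviations, and for $\beta^*>0$ no choice of Gaussian improves this exponent. Under the same condition, an explicit guided proposal with no matching condition approximates the bridge over a short interval $[0,T]$, with total variation error $O(T^{1/2-\beta^*})$ on average over the observed value. The constants are uniform when a small elliptic noise is added. For Lipschitz coefficients and $C^1$ drift we also prove a converse to the Delarue--Menozzi estimates: global two-sided Gaussian bounds force the equation to be a Kolmogorov chain. Local bounds do not.
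\end{abstract}

\maketitle

\section{Introduction}

Consider the stochastic differential equation (SDE) on $\RR^d$
\begin{equation}\label{eq:sde}
\dd X_t=b(X_t)\dd t+\sigma(X_t)\dd W_t,\qquad X_0=x,
\end{equation}
driven by a Wiener process $W$ of dimension $d'$. The matrix $a=\sigma\sigma^\T$ may be singular, and its rank may vary. Given an $m\times d$ matrix $L$, we study the law of the observation $LX_t$ for small $t$, and the law of the path given that observation. Dependence on time or on parameters can be included by adding unobserved coordinates.

Many methods for such models replace the unknown density of $LX_t$ by a Gaussian one. Guided proposals do this to simulate bridges, and local Gaussian contrasts do it to estimate parameters. For elliptic diffusions the replacement is supported by Aronson's bounds. For hypo-elliptic diffusions it works in some models and fails in others, even when the linearised equation is controllable. This paper gives a necessary and sufficient condition, for analytic coefficients and every $L$.

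\subsection{Literature review}
Two-sided Gaussian bounds in the uniformly elliptic case are due to Aronson \cite{Ar}. Delarue and Menozzi \cite{DM} proved them for \emph{Kolmogorov chains}, in which the noise enters one block of coordinates and each block drives the next. Pigato obtained density estimates and short-time Gaussian asymptotics under local hypotheses, for planar diffusions with one noise \cite{P1} and for chains \cite{P2}. Bally, Caramellino and Pigato \cite{BCP} treat a local strong H\"ormander condition. Cinti, Menozzi and Polidoro \cite{CMP} analyse hypo-elliptic models with non-Gaussian tails. The bounds of Kusuoka and Stroock \cite{KS3} are written in terms of a sub-Riemannian distance, and are not comparisons with normal densities. These works start from a structural assumption on the equation. We know of no earlier necessary and sufficient condition for comparison with a normal density in the hypo-elliptic setting, even for $L=I$.

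Bridges are simulated by adding a guiding term to the drift in \cite{DH,Ma,SMZ}. Bierkens, van der Meulen and Schauer \cite{BMS} carried guided proposals over to partially observed hypo-elliptic diffusions; see \cite{CMS} for a later extension. For estimation by Gaussian approximation of hypo-elliptic transitions, see for instance \cite{DS}.

\subsection{Review of \cite{BMS}}
There, the guiding term is computed from a fixed linear diffusion with transition density $\tilde p$. The main theorem assumes four scaled inequalities, which include matching conditions on the coefficients, and a bound $p\le C\tilde p$ on the true transition density (their Assumptions 2.7 and 2.13). Three questions arising from that paper are our starting point.
\begin{enumerate}
\item Which equations have densities dominated by a Gaussian? The authors ask for hypotheses stated directly in terms of the coefficients.
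\item Is there a computable hypo-elliptic version of the guiding term of \cite{Ma}, which needs no matching? The candidate in their Section 7.1 depends on the future of the path.
\item Can one method be accurate uniformly as an elliptic model approaches a hypo-elliptic one? This is their motivation for a unified treatment.
\end{enumerate}

\subsection{Approach}
We address these questions in small time, for coefficients that are analytic near the starting point. The first-order response of $LX_t$ to the noise is described by iterated brackets of the columns of $\sigma$ with the drift. We compare the second-order response with the first-order one, direction by direction. The worst ratio grows like $t^{-\beta^*}$. Theorems \ref{thm:bounds} and \ref{thm:guide} show that this exponent decides both whether a Gaussian approximation exists and how far into the tails it holds. Responses of higher order need not be checked.

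The difficulty is that the scales of the different directions depend on the starting point, so that in general no fixed scaling matrix is available. We instead choose a minimal set of generators for the module spanned by the responses of all orders. This factorises the centred observation as $GF$. The deterministic matrix $G$ carries all the degeneracy, and $F$ solves an SDE whose coefficients are smooth up to $t=0$. Minimality implies that small controls move $F$ in a spanning set of directions. This fact gives the necessity of our condition, and it also reduces all orders to the second.

Several ingredients are borrowed. Centring by the flow of the drift is a nonlinear form of the centring in \cite{BMS}. Noetherianity is used to control scaled analytic vector fields by Stein and Street \cite{SS}. We use the series expansion of Fliess \cite{Fl}, and the stratification method \cite{DLS} for densities. Comparing quadratic with linear terms is a familiar idea in local controllability; see \cite{BM}.

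\subsection{A toy problem}\label{sec:toy}
For an integer $N\ge1$, let
\[
\dd X_{t,1}=\dd W_{t,1},\qquad \dd X_{t,2}=X_{t,1}\dd t+X_{t,1}^N\dd W_{t,2},
\]
start at the origin, and observe the second coordinate. Suppose that both Wiener processes deviate by $u$ standard deviations. The drift then contributes about $ut^{3/2}$ to $X_{t,2}$, and the stochastic integral about $(u\sqrt t)^{N+1}$. The Gaussian contribution dominates while $u\ll t^{1/N-1/2}$. This heuristic predicts asymptotic normality exactly for $N\ge3$, with a Gaussian range that depends on $N$. Example \ref{ex:toy} confirms it.

\subsection{Outline}
The results are stated in Section \ref{sec:main} and applied to examples in Section \ref{sec:examples}. Section \ref{sec:centre} constructs the factorisation. Sections \ref{sec:pf1}--\ref{sec:pf3} contain the proofs of the three theorems, and Section \ref{sec:disc} discusses their scope. A small-noise estimate is proved in the Appendix.

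\subsection{Frequently used notation}
The letters $C,c$ denote positive constants which may change from line to line. We write $f\lesssim g$ for $f\le Cg$, and $f\asymp g$ if also $g\lesssim f$. Symmetric matrices are ordered as quadratic forms. The normal density with mean $\mu$ and covariance $\Sigma$ is $\varphi(\cdot\,;\mu,\Sigma)$, and $\varphi(\cdot)$ is the standard one. The total variation distance $\TV$ is the supremum over events.

Vector fields act on functions as first-order operators, componentwise on vector-valued functions. With $\ell(x)=Lx$ we thus have $A\ell=LA$ and $AB\ell=L(DB)A$, and $[A,B]=(DB)A-(DA)B$. A bound holds \emph{locally} if it holds, with fixed constants, for all $x$ in a neighbourhood of $x_0$ and all sufficiently small $t>0$.

\section{Main results}\label{sec:main}

The following assumption is in force everywhere except in Theorem \ref{thm:global}.

\begin{ass}\label{ass}
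The coefficients $b$ and $\sigma$ are locally Lipschitz, solutions of \eqref{eq:sde} do not explode, and $b$ and $\sigma$ are real-analytic in a neighbourhood of $x_0$.
\end{ass}

\subsection{The criterion}
Let $V_1,\dots,V_{d'}$ be the columns of $\sigma$, let $V_0=b-\frac12\sum_j(DV_j)V_j$ be the Stratonovich drift, and let $\theta_t$ be the local flow of $V_0$. Define
\[
K_{j,0}=V_j,\qquad K_{j,k+1}=[K_{j,k},V_0],\qquad 1\le j\le d',\ k\ge0.
\]
The \emph{rank condition} holds if, for some $n$, the vectors $LK_{j,k}(x_0)$ with $k\le n$ span $\RR^m$. For $\xi\in\RR^m$ put
\[
\|\xi\|_{t,x}=\max_{j,\ k\le n}t^k\,|\xi^\T K_{j,k}\ell(x)|.
\]

\begin{defn}
Assume the rank condition. A number $\beta\ge0$ is \emph{admissible} if, locally,
\begin{equation}\label{eq:crit}
t^{\beta+k+l}\,|\xi^\T K_{i,k}K_{j,l}\ell(x)|\le C\|\xi\|_{t,x}
\end{equation}
for all $\xi$, all $i,j$, and all $k,l$ with $k+l<n$.
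\end{defn}

Linearising \eqref{eq:sde} along $s\mapsto\theta_s(x)$ gives a Gaussian observation with mean $\tilde m_t(x)=L\theta_t(x)$ and covariance
\[
\tilde\Sigma_t(x)=\int_0^tL\,D\theta_{t-s}(\theta_sx)\,a(\theta_sx)\,D\theta_{t-s}(\theta_sx)^\T L^\T\dd s .
\]
When this matrix is invertible we write
\[
\tilde\rho_t(x,v)=\varphi\big(v;\tilde m_t(x),\tilde\Sigma_t(x)\big),\qquad u=\tilde\Sigma_t(x)^{-1/2}\big(v-\tilde m_t(x)\big).
\]

\begin{lem}\label{lem:index}
Under the rank condition, $\tilde\Sigma_t(x)$ is invertible for $x$ near $x_0$ and small $t>0$. There is a smallest admissible number $\beta^*$. It is rational and does not depend on the choice of $n$.
\end{lem}

\subsection{Gaussian bounds}

\begin{thm}\label{thm:bounds}
Suppose that Assumption \ref{ass} holds. Let $0\le\beta<1/2$ and put $\eps=t^{1/2-\beta}$. The following are equivalent.
\begin{enumerate}
\item[(a)] The rank condition holds and $\beta\ge\beta^*$.
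\item[(b)] There are non-degenerate Gaussian laws $\nu_{t,x}$ on $\RR^m$ such that, locally,
\[
\PP_x(LX_t\in A)\le C\nu_{t,x}(A)+Ce^{-c/\eps^2}\qquad\text{for all Borel sets }A.
\]
\item[(c)] Locally, $\tilde\Sigma_t(x)$ is invertible and the law of $LX_t$ is the sum of a nonnegative measure of mass at most $Ce^{-c/\eps^2}$ and a measure with a density $\rho^\flat_t(x,\cdot)$. This density vanishes for $|u|>r/\eps$ and satisfies
\begin{equation}\label{eq:cramer}
\left|\log\frac{\rho_t^\flat(x,v)}{\tilde\rho_t(x,v)}\right|\le C_0\,\eps\,(1+|u|^3)\qquad\text{for }|u|\le r/\eps,
\end{equation}
where $C_0,r>0$ and $C_0r\le1/4$.
\end{enumerate}
\end{thm}

In (b) the mean and covariance are arbitrary functions of $(t,x)$. So an upper bound by any Gaussian implies upper and lower bounds in terms of the linearised one. Indeed, \eqref{eq:cramer} gives the Aronson-type estimate
\[
e^{-3|u|^2/4}\lesssim(\det\tilde\Sigma_t(x))^{1/2}\,\rho^\flat_t(x,v)\lesssim e^{-|u|^2/4},\qquad|u|\le r/\eps .
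\]
For $\beta=0$ the exceptional mass is $O(e^{-c/t})$. This is the usual bound on the probability of leaving a neighbourhood of $x_0$, outside which we assume almost nothing. Under a standard additional hypothesis the estimate holds for the full density.

\begin{cor}\label{cor:point}
Assume (a) of Theorem \ref{thm:bounds}. Suppose also that $b,\sigma$ are smooth on $\RR^d$ with bounded derivatives of all positive orders, and that the parabolic H\"ormander condition holds at $x_0$. (For $L=I$ the latter follows from the rank condition.) Then \eqref{eq:cramer} holds locally for the continuous density $\rho_t(x,\cdot)$ of $LX_t$, with a larger $C_0$ and a smaller $r$.
\end{cor}

\subsection{Asymptotic normality and guided proposals}
Assume the rank condition, and fix a sufficiently small ball $\mathcal B$ centred at $x_0$. For small $T$ and $v\in\RR^m$, define $X^\circ$ on $[0,T)$ by
\begin{equation}\label{eq:guided}
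\begin{split}
\dd X_s^\circ&=\big(b(X_s^\circ)+a(X_s^\circ)\,\tilde r(s,X_s^\circ)\big)\dd s+\sigma(X_s^\circ)\dd W_s,\qquad X_0^\circ=x,\\
\tilde r(s,x)&=\big(LD\theta_{T-s}(x)\big)^\T\,\tilde\Sigma_{T-s}(x)^{-1}\big(v-L\theta_{T-s}(x)\big),
\end{split}
\end{equation}
with the guiding term switched off after the first exit from $\mathcal B$. This is the formula of \cite[Lemma 2.5]{BMS}, except that the auxiliary process is the linearisation from the current state. Restarting a linear noise approximation in this way is an idea from \cite{WGBS}. Evaluating $\tilde r$ requires only ordinary differential equations, and nothing has to be matched at the endpoint.

Let $\PP^\circ_v$ be the law of $X^\circ$ and let $\PP^\star_v$ be the conditional law of $X$ given $LX_T=v$, both on $C([0,T),\RR^d)$. Let $\mathcal D_T(x)$ be the total variation distance between the law of $(X,LX_T)$ and the measure $\PP^\circ_v(\mathrm d\omega)\,\tilde\rho_T(x,v)\dd v$. The latter is obtained by drawing a Gaussian endpoint and guiding towards it.

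\begin{thm}\label{thm:guide}
Under Assumption \ref{ass} the following are equivalent.
\begin{enumerate}
\item[(a)] The rank condition holds and $\beta^*<1/2$.
\item[(b)] As $t\downarrow0$, the Kolmogorov distance from the law of $\xi^\T LX_t$ to the set of non-degenerate normal laws tends to zero, uniformly in $\xi\ne0$ and in $x$ near $x_0$.
\item[(c)] The rank condition holds and $\mathcal D_T(x)\to0$ as $T\downarrow0$, uniformly in $x$ near $x_0$.
\end{enumerate}
If they hold, then locally $\mathcal D_T(x)\le CT^{1/2-\beta^*}$, and
\begin{equation}\label{eq:bridge}
\int\TV(\PP_v^\star,\PP_v^\circ)\,\PP_x(LX_T\in\mathrm dv)\le2CT^{1/2-\beta^*}.
\end{equation}
\end{thm}

Where the ranks are constant, the criterion is a matter of linear algebra and the weakest form of Gaussian behaviour implies the strongest. Put $E_k(x)=\operatorname{span}\{LK_{j,l}(x):1\le j\le d',\ l\le k\}$.

\begin{cor}\label{cor:rank}
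Assume the rank condition, and suppose that each $E_k(x)$ has constant dimension near $x_0$. Then $\beta^*$ is the least integer $\beta\ge0$ such that
\[
K_{i,k}K_{j,l}\ell(x)\in E_{k+l+\beta}(x)\qquad\text{for all $i,j,k,l$ and all $x$ near $x_0$.}
\]
Hence asymptotic normality, in the sense of Theorem \ref{thm:guide}(b), is equivalent to the bounds of Theorem \ref{thm:bounds} with $\beta=0$.
\end{cor}

\begin{proof}
Let $\beta$ be admissible and let $\xi\perp E_{k+l+\lfloor\beta\rfloor}(x)$. Then $\|\xi\|_{t,x}=O(t^{k+l+\lfloor\beta\rfloor+1})$. Letting $t\downarrow0$ in \eqref{eq:crit} gives $\xi^\T K_{i,k}K_{j,l}\ell(x)=0$, which is the inclusion for $\lfloor\beta\rfloor$. Conversely, suppose the inclusion holds for an integer $\beta$. By constancy of the rank, $K_{i,k}K_{j,l}\ell$ is a combination, with locally bounded coefficients, of the vectors $K_{j',l'}\ell$ with $l'\le\min(n,k+l+\beta)$. This gives \eqref{eq:crit}.
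\end{proof}

Because the theorems allow the ranks to change, they cover the passage from elliptic to hypo-elliptic models.

\begin{cor}\label{cor:unif}
Assume the rank condition and $\beta^*<1/2$. Add a term $\varsigma\dd\bar W_t$ to \eqref{eq:sde}, where $\bar W$ is an independent $d$-dimensional Wiener process, and form $\tilde\rho$ and $\tilde r$ from the new equation. Then Theorem \ref{thm:bounds}(c) with $\beta=\beta^*$, and \eqref{eq:bridge}, hold with constants independent of $\varsigma\in[0,\varsigma_0]$, for some $\varsigma_0>0$.
\end{cor}

\begin{proof}
Treat $\varsigma$ as a constant unobserved coordinate and work at $(x_0,0)$. The old fields $K_{j,k}$ are unchanged and the new ones are multiples of $\varsigma$. Since $L$ has rank $m$, the new norm dominates both $\|\xi\|_{t,x}$ and $c|\varsigma||\xi|$. Every left-hand side of \eqref{eq:crit} that involves a new field is $O(|\varsigma||\xi|)$. So $\beta^*$ is admissible for the extended equation, and the two theorems apply to it.
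\end{proof}

\subsection{Global bounds}
Call \eqref{eq:sde} a \emph{chain} if there is an orthogonal decomposition $\RR^d=H_0\oplus\dots\oplus H_n$, with components $x^0,\dots,x^n$, such that the columns of $\sigma$ lie in $H_0$ and, for $k\ge1$, $b^k$ depends only on $x^{k-1},\dots,x^n$. Put $M_k=\partial b^k/\partial x^{k-1}$. The chain is \emph{uniformly non-degenerate} if $a\asymp I$ on $H_0$ and $M_kM_k^\T\asymp I$ on $H_k$, uniformly on $\RR^d$.

\begin{thm}\label{thm:global}
Let $b,\sigma$ be globally Lipschitz and let $b$ be $C^1$. Suppose that $X$ has transition densities $p_t$, and that one of the following holds for all $x,y\in\RR^d$ and $0<t<t_0$, with some vectors $m_t(x)$ and some positive definite matrices $\Sigma_t(x)$ or $\Sigma_t$:
\begin{enumerate}
\item[(a)] $C^{-1}\varphi(y;m_t(x),C^{-1}\Sigma_t(x))\le p_t(x,y)\le C\varphi(y;m_t(x),C\Sigma_t(x))$;
\item[(b)] $p_t(x,y)\le C\varphi(y;m_t(x),\Sigma_t)$.
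\end{enumerate}
Then \eqref{eq:sde} is a uniformly non-degenerate chain. If the Gaussian in (b) is the transition density of a linear SDE with continuous coefficients and drift $\tilde b$, then moreover $b(x)-\tilde b(0,x)\in H_0$ for all $x$.
\end{thm}

\begin{rem}
Theorem 1.1 of \cite{DM} gives (a) for uniformly non-degenerate Lipschitz chains with blocks of equal size, provided each $M_k$ is H\"older continuous and takes values in a closed convex set of invertible matrices. For $d'=1$ and $b$ with bounded second derivatives these provisos are automatic. In that case (a) therefore holds if and only if the equation is a uniformly non-degenerate chain.

The last assertion of the theorem shows how strong the hypothesis $p\le C\tilde p$ of \cite{BMS} is. For equations as in the theorem, it forces the drift to be affine modulo the range of $\sigma$. This is the form of drift treated in \cite{DH}.
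\end{rem}

\section{Examples of hypo-elliptic models}\label{sec:examples}

\begin{ex}{\bf Chains with an arbitrary observation.}
If the rank condition holds and the spaces $E_k$ do not depend on $x$, then every derivative of $K_{j,l}\ell$ lies in $E_l$, so $\beta^*=0$. This covers every analytic equation with $La(x_0)L^\T$ invertible. It also covers every analytic chain for which $a(x_0)$ has range $H_0$ and each $M_k(x_0)$ is onto, with any $L$ of rank $m$, because then $E_k=L(H_0\oplus\dots\oplus H_k)$. The blocks may have different sizes and $\sigma$ may depend on the state. The FitzHugh--Nagumo model, which \cite{BMS} treats only numerically, is of this type.
\end{ex}

\begin{ex}\label{ex:nochain}{\bf Local Gaussian bounds without a chain.}
Take $L=I_4$, $\sigma=e_1$ and
\[
b(x)=\big(0,\ x_1,\ x_2,\ x_3+\tfrac12x_2^2\big)^\T .
\]
Omitting the index $j$, we find $K_0=e_1$, $K_1=e_2$, $K_2=e_3+x_2e_4$ and $K_3=(1-x_1)e_4$. The rank condition holds with $n=3$ wherever $x_1\ne1$. All $K_kK_l\ell$ with $k+l\le2$ vanish, so $\beta^*=0$ at such points.

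However, $[K_1,K_2]=e_4$ is not in the span of $K_0,K_1,K_2$. In a non-degenerate chain that span is closed under brackets. So no change of coordinates, linear or not, turns this equation into such a chain. In the language of \cite{JR}, the control system is not feedback linearisable.
\end{ex}

\begin{ex}{\bf A controllable linearisation is not enough.}
Consider a particle with unit speed and a noisy, rotating heading:
\[
\dd X_{t,1}=\dd t+\dd W_t,\qquad\dd X_{t,2}=\cos X_{t,1}\dd t,\qquad\dd X_{t,3}=\sin X_{t,1}\dd t .
\]
Observe its position $(X_{t,2},X_{t,3})$. Then $K_0\ell=0$, $K_1\ell=(-\sin x_1,\cos x_1)^\T$ and $K_2\ell=(\cos x_1,\sin x_1)^\T$. The rank condition holds everywhere, but $K_0K_1\ell=-K_2\ell\notin E_1$. Hence $\beta^*=1$, and uniform asymptotic normality fails near every point, for every choice of mean and covariance.
\end{ex}

\begin{ex}\label{ex:toy}{\bf A fractional exponent.}
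For the model of Section \ref{sec:toy} at $x_0=0$ we have $n=1$ and $\|\xi\|_{t,x}=|\xi|\max(|x_1|^N,t)$. The only non-zero term to check in \eqref{eq:crit} is $V_1V_2\ell=Nx_1^{N-1}$. The supremum of $|x_1|^{N-1}/\max(|x_1|^N,t)$ is $t^{-1/N}$, so $\beta^*=1/N$.
\end{ex}

\section{Centring and scaling of the observation}\label{sec:centre}

\subsection{The linearised covariance}
Let $Y_j(r)=(\theta_r)_*V_j$, so that
\begin{equation}\label{eq:push}
V_j(f\circ\theta_r)=(Y_j(r)f)\circ\theta_r,\qquad\partial_r^kY_j(r)=(\theta_r)_*K_{j,k}.
\end{equation}
The ring of analytic germs at $x_0$ is Noetherian. So for all large $n$, the fields $K_{i,k}$ with $k\le n$ generate the same module as all the $K_{i,k}$. From now on $n$ is such an integer, whether or not the rank condition holds.

Let $\mathbf K$ be the matrix whose columns are these generators. Near $x_0$ we have $[\mathbf K,V_0]=\mathbf KS$, column by column, with $S$ analytic. Hence $\partial_r(\theta_r)_*\mathbf K=((\theta_r)_*\mathbf K)(S\circ\theta_{-r})$. Solving this linear equation gives $(\theta_r)_*\mathbf K=\mathbf KU(r,\cdot)$ with $U$ analytic. Taylor's formula with integral remainder now yields
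\begin{equation}\label{eq:Y}
Y_j(r)=\sum_{i,\ k\le n}\Big(\delta_{ij}\frac{r^k}{k!}+r^{n+1}f_j^{i,k}(r,\cdot)\Big)K_{i,k}
\end{equation}
with analytic functions $f_j^{i,k}$. Define
\[
\Gamma_t(y)=\sum_j\int_0^1\big(Y_j(ts)\ell\big)\big(Y_j(ts)\ell\big)^\T(y)\dd s,\qquad\text{so that}\quad\tilde\Sigma_t(x)=t\,\Gamma_t(\theta_tx).
\]
By \eqref{eq:Y}, the function $s\mapsto\xi^\T Y_j(ts)\ell(y)$ is a polynomial with coefficients $t^k\xi^\T K_{j,k}\ell(y)/k!$, up to an error $O(t\|\xi\|_{t,y})$. All norms on polynomials of degree at most $n$ are equivalent. Therefore, locally,
\begin{equation}\label{eq:gram}
\xi^\T\Gamma_t(y)\xi\asymp\|\xi\|_{t,y}^2 .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:index}]
If the rank condition holds with index $n_0$, then the corresponding norm is locally at least $ct^{n_0}|\xi|$. So increasing the index gives an equivalent norm, and \eqref{eq:crit} is automatic when $k+l\ge n_0$. This proves independence of $n$. Invertibility follows from \eqref{eq:gram}.

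For small $\delta$ put
\begin{equation}\label{eq:kappa}
\kappa(\delta,t)=1+\sup\frac{t^{k+l}|\xi^\T K_{i,k}K_{j,l}\ell(y)|}{\|\xi\|_{t,y}},
\end{equation}
where the supremum is over $|y-x_0|\le\delta$, $\xi\ne0$, all $i,j$, and $k,l\le n$. This function is globally subanalytic. We use the theorem on piecewise uniform asymptotics of such functions \cite[Section 4]{vDM}: there is a finite set of rationals such that, for each $\delta$, we have $\kappa(\delta,t)\sim c(\delta)t^{-\beta(\delta)}$ as $t\downarrow0$, with $c(\delta)\neq0$ and $\beta(\delta)$ in that set. Thus $\beta^*=\min_\delta\beta(\delta)$ exists and is rational.
\end{proof}

\subsection{A factorisation}\label{sec:factor}
We introduce a variable $\lambda$ for the amplitude of the noise. Fix $\lambda_0\in\{0,1\}$, and let $\mathcal O$ be the ring of analytic germs in $\pi=(t,\lambda,y)$ at the point $o=(0,\lambda_0,x_0)$.

A \emph{letter} is a pair $\iota=(j,k)$ with $k\le n$. To it we attach the operator $D_\iota=\lambda t^kK_{j,k}$, acting in $y$. For a non-empty word $J=\iota_1\cdots\iota_p$, put $D_J=D_{\iota_1}\cdots D_{\iota_p}$ and $|J|=p$. The submodule of $\mathcal O^m$ generated by all $D_J\ell$ is generated by finitely many of them. Choose such a family $D_{J_1}\ell,\dots,D_{J_M}\ell$ from which no member can be removed, and let $G(\pi)$ be the $m\times M$ matrix with these columns. Then
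\begin{equation}\label{eq:min}
f\in\mathcal O^M\text{ and }Gf=0\quad\Longrightarrow\quad f(o)=0 .
\end{equation}
Otherwise some entry of $f$ would be a unit of $\mathcal O$, and the corresponding column could be removed.

Choose $c_\iota\in\mathcal O^M$ and $A_\iota\in\mathcal O^{M\times M}$ with $D_\iota\ell=Gc_\iota$ and $D_\iota G=GA_\iota$. Define $c_{\iota J}=A_\iota c_J+D_\iota c_J$ recursively. By the product rule and \eqref{eq:min},
\begin{equation}\label{eq:cJ}
D_J\ell=Gc_J\quad\text{for all }J,\qquad c_{J_i}(o)=e_i\quad\text{for }1\le i\le M .
\end{equation}
By \eqref{eq:Y} we can write $\lambda Y_j(t(1-s))=\sum_\iota\psi_j^\iota(s,\pi)D_\iota$. The coefficients are smooth for $s\in[0,1]$ and $\pi$ near $o$, and at $t=0$ they equal $\psi_j^{(i,k)}=\delta_{ij}(1-s)^k/k!$. Put $\alpha_j=\sum_\iota\psi_j^\iota c_\iota$ and $\Omega_j=\sum_\iota\psi_j^\iota A_\iota$. Then
\begin{equation}\label{eq:closed}
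\lambda Y_j(t(1-s))\,\ell=G\alpha_j,\qquad\lambda Y_j(t(1-s))\,G=G\Omega_j .
\end{equation}

Let $w$ be a smooth path or a continuous semimartingale in $\RR^{d'}$. On $s\in[0,1]$ consider the Stratonovich system, summed over $j$,
\begin{equation}\label{eq:system}
\begin{aligned}
\dd Z_s&=\lambda Y_j(t(1-s))(Z_s)\circ\mathrm dw^j_s,&Z_0&=y,\\
\dd R_s&=R_s\,\Omega_j(s,t,\lambda,Z_s)\circ\mathrm dw^j_s,&R_0&=I_M,\\
\dd F_s&=R_s\,\alpha_j(s,t,\lambda,Z_s)\circ\mathrm dw^j_s,\qquad&F_0&=0 .
\end{aligned}
\end{equation}
We multiply all coefficients by a smooth cut-off function of $Z_s$ which equals one on a ball $\mathcal B_0$ around $x_0$. The system is then globally defined, has linear growth, and depends smoothly on $\pi$, including at $t=0$. Write $F(\pi,w)=F_1$.

\begin{lem}\label{lem:factor}
If $Z$ stays in $\mathcal B_0$, then $\ell(Z_1)=\ell(y)+G(\pi)F(\pi,w)$. Now let $t,\lambda>0$, $y=\theta_t(x)$, $\eps=\sqrt t/\lambda$ and $B_s=t^{-1/2}W_{ts}$. For $\pi$ near $o$,
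\begin{equation}\label{eq:factor}
LX_t=\tilde m_t(x)+G(\pi)F(\pi,\eps B)
\end{equation}
outside an event of probability at most $Ce^{-c/t}$.
\end{lem}

\begin{proof}
By \eqref{eq:closed}, the processes $G(t,\lambda,Z_s)$ and $G(\pi)R_s$ solve the same linear equation, so they coincide. Hence $\mathrm d\ell(Z_s)=G(\pi)R_s\alpha_j\circ\mathrm dw_s^j=G(\pi)\dd F_s$.

By the chain rule and \eqref{eq:push}, $\theta_{t(1-s)}(X_{ts})$ solves the first equation of \eqref{eq:system} with $w=\eps B$ until it leaves $\mathcal B_0$. In It\^o form that equation has diffusion coefficient $O(\sqrt t)$ and drift $O(t)$. The exponential martingale inequality bounds the exit probability.
\end{proof}

\begin{lem}\label{lem:span}
\begin{enumerate}
\item[(i)] For every $\delta>0$ there are smooth paths $h_1,\dots,h_M$ with $\int_0^1|\dot h_i|^2\le\delta$ such that the vectors $F(o,h_i)$ form a basis of $\RR^M$.
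\item[(ii)] Let $\lambda_0=0$ and $q\in\RR^M\setminus\{0\}$. Suppose that $q^\T F(o,B)$ is normally distributed or constant. Then $q^\T c_J(o)=0$ whenever $|J|\ge2$, and $q^\T c_\iota(o)\ne0$ for some letter $\iota$.
\end{enumerate}
\end{lem}

\begin{proof}
At $\pi=o$, while $Z$ is in $\mathcal B_0$,
\[
\mathrm d\big(R_sc_J(Z_s)\big)=\sum_{j,k}\frac{(1-s)^k}{k!}R_s\,c_{(j,k)J}(Z_s)\circ\mathrm dw_s^j .
\]
Iterating this identity expands $F(o,w)$ into terms
\begin{equation}\label{eq:fliess}
\sum_{J=(j_1,k_1)\cdots(j_p,k_p)}c_J(o)\int_{0<s_1<\dots<s_p<1}\ \prod_{i=1}^p\frac{(1-s_i)^{k_i}}{k_i!}\circ\mathrm dw_{s_1}^{j_1}\cdots\circ\mathrm dw_{s_p}^{j_p}
\end{equation}
of orders $p=1,2,\dots$, with a remainder at each finite stage.

(i) Suppose that $q^\T F(o,h)=0$ for all smooth $h$ with $\int|\dot h|^2\le\delta$. For any smooth $h$, the expression \eqref{eq:fliess} with $w=h$ is the $p$th Taylor coefficient of $z\mapsto F(o,zh)$ at zero. So its product with $q$ vanishes for all $h$. By polarisation, the kernel vanishes on the simplex for each $(j_1,\dots,j_p)$. This kernel is a polynomial in the $1-s_i$ whose coefficients are non-zero multiples of the numbers $q^\T c_J(o)$. Hence all these numbers vanish, and $q=0$ by \eqref{eq:cJ}.

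(ii) Let $|J|=p>\max_i|J_i|$. The germs $D_J\ell$ and $D_{J_i}\ell$ are homogeneous in $\lambda$, of degrees $p$ and $|J_i|$. Taking the part of degree $p$ in $D_J\ell=Gc_J$ gives $D_J\ell=G\bar c$, where $\bar c_i$ is a multiple of $\lambda^{p-|J_i|}$. By \eqref{eq:min}, $c_J(o)=\bar c(o)=0$. Since $Z\equiv x_0$ when $\lambda=0$, the expansion terminates without remainder.

By \eqref{eq:cJ} there is a largest $p\ge1$ such that $q^\T c_J(o)\ne0$ for some $|J|=p$. An iterated Stratonovich integral differs from the It\^o one by terms in lower Wiener chaoses. So $q^\T F(o,B)$ has a non-zero component in the $p$th chaos and none in higher ones. Such a variable exceeds $z$ in absolute value with probability at least $\exp(-Cz^{2/p})$ for large $z$ \cite[Theorem 6.12]{Ja}. Hence $p=1$.
\end{proof}

\section{Proofs of Theorem \ref{thm:bounds} and Corollary \ref{cor:point}}\label{sec:pf1}

Take $\lambda=t^\beta$, with $\lambda_0=1$ if $\beta=0$ and $\lambda_0=0$ otherwise. Then $\eps=\sqrt t/\lambda$, and $\pi=(t,t^\beta,y)\to o$ as $(t,y)\to(0,x_0)$. A bound holds locally in $x$ if and only if it holds locally in $y=\theta_t(x)$. Since $t\le\eps^2$, the exceptional event in Lemma \ref{lem:factor} has probability at most $Ce^{-c/\eps^2}$. By \eqref{eq:closed},
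\begin{equation}\label{eq:GaG}
\sum_j\int_0^1G(\pi)\,\alpha_j(s,\pi)\,\alpha_j(s,\pi)^\T G(\pi)^\T\dd s=\lambda^2\Gamma_t(y).
\end{equation}

\subsection{The second order controls all orders}

\begin{lem}\label{lem:all}
Under the rank condition, $\beta$ is admissible if and only if, locally,
\begin{equation}\label{eq:key}
|G(\pi)^\T\xi|\le C\lambda\|\xi\|_{t,y}\qquad\text{for all }\xi .
\end{equation}
\end{lem}

\begin{proof}
Assume \eqref{eq:key}. For $J=(i,k)(j,l)$, equation \eqref{eq:cJ} gives
\[
\lambda^2t^{k+l}|\xi^\T K_{i,k}K_{j,l}\ell(y)|=|\xi^\T Gc_J|\le C\lambda\|\xi\|_{t,y},
\]
which is \eqref{eq:crit}.

Conversely, let $\beta$ be admissible, so that \eqref{eq:crit} holds for all $k,l\le n$. Take $h_1,\dots,h_M$ from Lemma \ref{lem:span}(i), with $\delta$ so small that the paths $Z$ they drive stay in $\mathcal B_0$ and in the region where \eqref{eq:crit} holds. The field $\lambda Y_j$ is a bounded combination of the $D_\iota$. So along such a path
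\[
\Big|\frac{\mathrm d}{\mathrm ds}\,t^l\xi^\T K_{j,l}\ell(Z_s)\Big|\le C|\dot h_i(s)|\,\|\xi\|_{t,Z_s},\qquad\Big|\frac{\mathrm d}{\mathrm ds}\,\xi^\T\ell(Z_s)\Big|\le C\lambda|\dot h_i(s)|\,\|\xi\|_{t,Z_s}.
\]
The first bound and Gronwall's inequality give $\|\xi\|_{t,Z_s}\le C\|\xi\|_{t,y}$. The second bound and Lemma \ref{lem:factor} then give $|\xi^\T G(\pi)F(\pi,h_i)|\le C\lambda\|\xi\|_{t,y}$. By continuity, the matrix with columns $F(\pi,h_i)$ has a bounded inverse near $o$. This proves \eqref{eq:key}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:bounds}}

\emph{(a) implies (c).} Put $Q=(\lambda^2\Gamma_t(y))^{-1/2}G(\pi)$. This matrix is bounded, by \eqref{eq:key} and \eqref{eq:gram}. By \eqref{eq:GaG}, the functions $Q\alpha_j(\cdot,\pi)$ satisfy the normalisation of Lemma \ref{lem:small}. By \eqref{eq:factor}, outside the exceptional event,
\[
\tilde\Sigma_t(x)^{-1/2}\big(LX_t-\tilde m_t(x)\big)=\eps^{-1}QF(\pi,\eps B).
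\]
Cut off the coefficients of \eqref{eq:system} also in $R$, outside a neighbourhood of $I_M$. This changes the solution with probability at most $Ce^{-c/\eps^2}$, and makes the coefficients and all their derivatives bounded uniformly in $\pi$.

Lemma \ref{lem:small} now applies, with $Q$ acting on the component $F$ and with $\mathcal N$ the union of the two exceptional events. Choosing $r\le1/(4C_0)$ gives (c).

\smallskip
\emph{(c) implies (b).} By \eqref{eq:cramer} we may take $\nu_{t,x}=N(\tilde m_t(x),2\tilde\Sigma_t(x))$.

\smallskip
\emph{(b) implies (a).} Write $F=F(\pi,\eps B)$. By \eqref{eq:factor}, the inequality in (b) holds for $\tilde m_t(x)+G(\pi)F$, with new constants. For small $t$ this variable therefore cannot be concentrated on a hyperplane, so $G(\pi)^\T\xi\ne0$ for $\xi\ne0$. Scale $\xi$ so that $q=G(\pi)^\T\xi$ is a unit vector. There is a normal law $\nu=N(\mu,\omega^2)$ on $\RR$, depending on $(t,x,\xi)$, such that
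\begin{equation}\label{eq:scalar}
\PP(q^\T F\in A)\le C_1\nu(A)+C_1e^{-c_1/\eps^2}
\end{equation}
for all Borel sets $A$. The constants do not depend on $(t,x,\xi)$.

We first show that $\omega\gtrsim\eps$. Take $h_1,\dots,h_M$ from Lemma \ref{lem:span}(i) with $\delta=c_1/2$, and put $h_0=0$. There is $\delta_1>0$ such that every unit vector $q$ satisfies $|q^\T F(o,h_i)|\ge4\delta_1$ for some $i\geq1$. As $\pi\to o$ and $\eps\to0$, we have $F(\pi,\eps B+h_i)\to F(o,h_i)$ in probability. So the two are within $\delta_1$ with probability at least $1/2$. The Cameron--Martin formula and the Cauchy--Schwarz inequality give, locally,
\[
\PP\big(|F-F(o,h_i)|\le\delta_1\big)\ge\tfrac14e^{-c_1/(2\eps^2)},\qquad0\le i\le M .
\]
By \eqref{eq:scalar}, two intervals at distance at least $2\delta_1$ from each other both have $\nu$-mass at least $ce^{-c_1/(2\eps^2)}$. One of them is at distance at least $\delta_1$ from $\mu$, so its mass is at most $e^{-\delta_1^2/(2\omega^2)}$. Thus $\omega\gtrsim\eps$.

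The density of $\nu$ is therefore $O(1/\eps)$. By \eqref{eq:scalar} there is a fixed $\delta_2>0$ with $\PP(|q^\T F|\le\delta_2\eps)\le1/2$, and so $\|q^\T F\|_{L^2}\gtrsim\eps$. On the other hand, $Z_s-y$ and $R_s-I_M$ are $O(\eps)$ in every $L^p$. Hence
\[
F=\eps\sum_j\int_0^1\alpha_j(s,\pi)\dd B_s^j+O(\eps^2)\qquad\text{in }L^2 .
\]
For small $\eps$ it follows that $\sum_j\int_0^1(q^\T\alpha_j)^2\dd s\ge c$. By \eqref{eq:GaG} and \eqref{eq:gram}, this is \eqref{eq:key}. In particular $\|\xi\|_{t,x_0}>0$ for all $\xi\ne0$, which is the rank condition. By Lemma \ref{lem:all}, $\beta$ is admissible. \qed

\subsection{Proof of Corollary \ref{cor:point}}
Under the stated hypotheses, each $L^p$ norm of the inverse Malliavin matrix of $X_t$ is locally bounded by a power of $1/t$ \cite[Corollary 3.25]{KS2}. The same holds for $LX_t$, since $L$ has rank $m$. Integration by parts \cite[Section 2.1]{Nu} shows that $\rho_t(x,\cdot)$ is Lipschitz with constant $O(t^{-N})$ for some $N$. So is the density $f$ of the standardised variable $u$.

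The lower bound follows from $\rho\ge\rho^\flat$ and continuity. For the upper bound, let $|u|\le r/(2\eps)$ and average $f$ over the ball of radius $\delta=\exp(-c/(2m\eps^2))$ around $u$, with $c$ as in Theorem \ref{thm:bounds}(c). This gives
\[
f(u)\le\varphi(u)e^{C\eps(1+|u|^3)}+C\delta^{-m}e^{-c/\eps^2}+Ct^{-N}\delta .
\]
For small $t$ the last two terms sum to at most $e^{-c_2/\eps^2}$, with $c_2>0$. This is at most $\eps\varphi(u)$ when $|u|^2\le c_2/\eps^2$. \qed

\section{Proof of Theorem \ref{thm:guide}}\label{sec:pf2}

Statement (c) implies (b), by looking at the endpoint alone.

\subsection{(b) implies (a)}
Take a small closed ball of radius $\delta$ around $x_0$, inside the open set on which (b) and \eqref{eq:Y} hold. Consider any sequences $t_i\downarrow0$, $y_i\to y_*$ in this ball, and $\xi_i\ne0$. Apply Section \ref{sec:factor} at the base point $y_*$, with $\lambda_0=0$ and $\lambda=\sqrt t$. Then $\eps=1$ and $\pi_i=(t_i,\sqrt{t_i},y_i)\to o$. Start $X$ at $\theta_{-t_i}(y_i)$.

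For large $i$ we have $G(\pi_i)^\T\xi_i\ne0$. Otherwise, by \eqref{eq:factor}, $\xi_i^\T LX_{t_i}$ would have an atom of mass close to one, contradicting (b). Scale $\xi_i$ so that $q_i=G(\pi_i)^\T\xi_i$ is a unit vector, and pass to a subsequence with $q_i\to q$. By \eqref{eq:factor} and continuous dependence on $\pi$,
\[
\xi_i^\T(LX_{t_i}-Ly_i)\longrightarrow q^\T F(o,B)\qquad\text{in law.}
\]
By (b), the limit is a weak limit of normal laws, so it is normal or constant. Since $\xi_i^\T D_J\ell(\pi_i)=q_i^\T c_J(\pi_i)\to q^\T c_J(o)$, Lemma \ref{lem:span}(ii) gives
\[
\lim_i\sqrt{t_i}\,\|\xi_i\|_{t_i,y_i}>0,\qquad t_i^{1+k+l}\,\xi_i^\T K_{j,k}K_{j',l}\ell(y_i)\to0
\]
for all $j,j'$ and $k,l\le n$.

Taking $y_i=x_0$ and a fixed direction for $\xi_i$, the first relation proves the rank condition. Decrease $\delta$ so that it holds throughout the ball. Since the sequences were arbitrary, the two relations show that $\sqrt t\,\kappa(\delta,t)\to0$, with $\kappa$ as in \eqref{eq:kappa}. As $\kappa(\delta,t)\sim c(\delta)t^{-\beta(\delta)}$, we get $\beta^*\le\beta(\delta)<1/2$.

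\subsection{(a) implies (c) and the rates}
Put $\beta=\beta^*$, $\tau=T-s$ and $h(s,x,v)=\tilde\rho_\tau(x,v)$. Define
\[
\eta_j=V_j^\T\tilde r,\qquad\chi_j=V_j\log h-\eta_j,\qquad\mathcal G=\frac1h\Big(\partial_s+V_0+\frac12\sum_jV_j^2\Big)h,
\]
where $V_j^\T\tilde r$ is the scalar product of the two vectors.

\begin{lem}\label{lem:G}
Let $u=\tilde\Sigma_\tau(x)^{-1/2}(v-\tilde m_\tau(x))$. For $x$ near $x_0$, small $\tau$ and all $v$,
\[
|\chi|\le C\tau^{-\beta}(1+|u|^2),\qquad|\mathcal G|\le C\tau^{-1/2-\beta}(1+|u|^4).
\]
\end{lem}

\begin{proof}
Use Section \ref{sec:pf1} with $t=\tau$ and $\lambda=\tau^\beta$. By \eqref{eq:closed}, each vector $\lambda^pY_{j_1}(\tau s_1)\cdots Y_{j_p}(\tau s_p)\ell$ with $p\le3$ and $s_i\in[0,1]$ equals $G$ times a bounded vector. By \eqref{eq:key} and \eqref{eq:gram},
\[
\big|\Gamma_\tau^{-1/2}\,Y_{j_1}(\tau s_1)\cdots Y_{j_p}(\tau s_p)\ell\big|\le C\tau^{-(p-1)\beta}.
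\]
Recall that $\tilde m=\ell\circ\theta_\tau$ and $\tilde\Sigma=\tau\Gamma_\tau\circ\theta_\tau$. By \eqref{eq:push} and the product rule, for $p=1,2$,
\begin{equation}\label{eq:der}
|\tilde\Sigma^{-1/2}V_j^p\tilde m|\le C\tau^{-1/2-(p-1)\beta},\qquad\|\tilde\Sigma^{-1/2}(V_j^p\tilde\Sigma)\tilde\Sigma^{-1/2}\|\le C\tau^{-p\beta}.
\end{equation}

Write $g_j=V_j\tilde m$ and $S_j=V_j\tilde\Sigma$. Let $\partial_\mu$ and $\partial_\Sigma$ denote derivatives of $\varphi(v;\mu,\Sigma)$ in its parameters. Then $\eta_j=\partial_\mu\varphi[g_j]/\varphi$ and $\chi_j=\partial_\Sigma\varphi[S_j]/\varphi$. The operator $\partial_s+V_0$ annihilates $\theta_{T-s}(x)$, so
\[
(\partial_s+V_0)\tilde m=0,\qquad(\partial_s+V_0)\tilde\Sigma=-\sum_jg_jg_j^\T .
\]
Since $\partial_\Sigma\varphi[gg^\T]=\frac12\partial_\mu^2\varphi[g,g]$, the terms of order $1/\tau$ cancel, leaving
\[
\varphi\,\mathcal G=\sum_j\Big(\partial_\mu\partial_\Sigma\varphi[g_j,S_j]+\tfrac12\partial_\Sigma^2\varphi[S_j,S_j]+\tfrac12\partial_\mu\varphi[V_jg_j]+\tfrac12\partial_\Sigma\varphi[V_jS_j]\Big).
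\]
Divided by $\varphi$, each term is multilinear in the standardised quantities of \eqref{eq:der} and is a polynomial of degree at most four in $u$. For $\chi_j$ the degree is two. The bounds follow, since $2\beta\le1/2+\beta$.
\end{proof}

Choose $\mathcal B$ so that the lemma holds on its closure, and let $x$ lie in the concentric ball of half the radius. Work on the space of pairs $(W,v)$. Let $X$ be the solution of \eqref{eq:sde} driven by $W$, and let $T_0$ be its exit time from $\mathcal B$. For $s<T$, define two probability measures for $(W_{[0,s]},v)$:
\begin{align*}
\MM_s&=h(s\wedge T_0,X_{s\wedge T_0},v)\ \PP(\mathrm dW)\dd v,\\
\QQ_s&=h(0,x,v)\exp\Big(\int_0^{s\wedge T_0}\eta^\T\mathrm dW-\frac12\int_0^{s\wedge T_0}|\eta|^2\dd s'\Big)\PP(\mathrm dW)\dd v .
\end{align*}
For fixed $v$, the integrand $\eta$ is bounded up to time $s\wedge T_0$. By Girsanov's theorem the measures $\QQ_s$ are consistent, and we write $\QQ$ for any of them. Under $\QQ$, the variable $v$ has density $\tilde\rho_T(x,\cdot)$, the process $W^\circ=W-\int_0^{\cdot\wedge T_0}\eta\dd s'$ is a Wiener process independent of $v$, and $X$ solves \eqref{eq:guided}. It\^o's formula for $\log h$ gives $\mathrm d\QQ_s/\mathrm d\MM_s=e^{\Lambda_s}$, where
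\[
\Lambda_s=-\int_0^{s\wedge T_0}\chi^\T\mathrm dW^\circ+\int_0^{s\wedge T_0}\Big(\frac12|\chi|^2-\mathcal G\Big)\dd s' .
\]

Let $T_1$ be the first time at which $|\Lambda|=1$, and let $u_s$ be the standardised variable at $(s,X_s)$. Under $\MM_s$, on $\{s<T_0\}$, the variable $u_s$ is exactly standard normal given the path. On $\{s<T_1\}$ we have $\QQ_s\le e\,\MM_s$. Therefore
\[
\EE_\QQ\big[(1+|u_s|^4)\mathbf 1\{s<T_0\wedge T_1\}\big]\le C\qquad\text{for all }s<T .
\]
Lemma \ref{lem:G} and the It\^o isometry now give
\[
\EE_\QQ|\Lambda_{s\wedge T_1}|\lesssim\Big(\int_0^T\tau^{-2\beta}\dd\tau\Big)^{1/2}+\int_0^T\tau^{-1/2-\beta}\dd\tau\lesssim T^{1/2-\beta}.
\]
Since $\min(|\Lambda_s|,1)\le|\Lambda_{s\wedge T_1}|$, we obtain, uniformly in $s<T$,
\begin{equation}\label{eq:tv}
\TV(\QQ_s,\MM_s)=\EE_\QQ(1-e^{-\Lambda_s})^+\le CT^{1/2-\beta}.
\end{equation}

It remains to let $s\uparrow T$. We can realise $\MM_s$ by running $X$ under $\PP$ and setting $v_s=\tilde m+\tilde\Sigma^{1/2}N$. Here $N$ is an independent standard normal vector, and $\tilde m,\tilde\Sigma$ are evaluated at remaining time $T-s\wedge T_0$ and state $X_{s\wedge T_0}$. Then $v_s$ converges almost surely to a limit $v_T$, which equals $LX_T$ on $\{T_0\ge T\}$. Also $\PP(T_0<T)\le Ce^{-c/T}$.

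Fix $s_0<T$ and restrict paths to $[0,s_0]$. Total variation is lower semicontinuous under weak convergence, so the bound \eqref{eq:tv} passes to the law of $(X_{[0,s_0]},v_T)$. Letting $s_0\uparrow T$ gives $\mathcal D_T(x)\le CT^{1/2-\beta}$.

Finally, the left-hand side of \eqref{eq:bridge} is the distance between the law of $(X,LX_T)$ and $\PP_v^\circ(\mathrm d\omega)\,\PP_x(LX_T\in\mathrm dv)$. The two endpoint laws are within $\mathcal D_T(x)$ of each other, so this distance is at most $2\mathcal D_T(x)$. \qed

\section{Proof of Theorem \ref{thm:global}}\label{sec:pf3}

Let $S_t(x)$ be the covariance matrix of $X_t$ under $\PP_x$. It is continuous in $(t,x)$. The Gaussian upper bound controls both the second moment and the density of each $\xi^\T X_t$. Hence $S_t(x)\asymp\Sigma_t(x)$ in case (a), and $S_t(x)\asymp\Sigma_t$ in case (b). We claim that in both cases
\begin{equation}\label{eq:cov}
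S_t(z)\le CS_t(x)\qquad\text{for all }x,z\in\RR^d\text{ and }t<t_0 .
\end{equation}
Only (a) needs an argument. Put $\Phi_t(x)=(\EE_xe^{\xi^\T X_t}\,\EE_xe^{-\xi^\T X_t})^{1/2}$. By (a),
\[
c\exp\big(c\,\xi^\T S_t(x)\xi\big)\le\Phi_t(x)\le C\exp\big(C\,\xi^\T S_t(x)\xi\big).
\]
The Markov property and the Cauchy--Schwarz inequality give $\Phi_{t+s}(x)\ge\int p_s(x,z)\Phi_t(z)\dd z$. The density $p_s(x,\cdot)$ is positive everywhere. Multiplying $\xi$ by a scalar tending to infinity, we get $S_t(z)\le CS_{t+s}(x)$ for every $z$. Letting $s\downarrow0$ proves \eqref{eq:cov}.

We now construct the spaces $H_k$ inductively. Let $P_k$ be the orthogonal projection onto $(H_0\oplus\dots\oplus H_{k-1})^\perp$, with $P_0=I$. Put $N_0=\sigma$ and $N_{k+1}=P_{k+1}(Db)N_k$. Let $\vartheta$ be the flow of $b$, and let $I_k$ be the $k$-fold time integral of $B_s=t^{-1/2}W_{ts}$. The inductive claim is that, for every $x$ and $p$, as $t\downarrow0$,
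\begin{equation}\label{eq:ind}
\sup_{s\le1}\big\|t^{-k-1/2}P_k(X_{ts}-\vartheta_{ts}x)-N_k(x)I_k(s)\big\|_{L^p}\to0 .
\end{equation}
For $k=0$ this follows from the Lipschitz bounds.

Assume \eqref{eq:ind}. Then $t^{-2k-1}P_kS_t(x)P_k$ converges to a fixed positive multiple of $N_kN_k^\T(x)$. By \eqref{eq:cov}, the range of $N_k(x)$ does not depend on $x$. We call it $H_k$, and we have $N_kN_k^\T\asymp I$ on $H_k$, uniformly in $x$.

For $1\le i\le k$ we have $P_i(Db)H_{i-1}=H_i$ at every point. Hence $P_{k+1}Db=P_{k+1}(Db)P_k$. Since also $P_{k+1}\sigma=0$,
\begin{equation}\label{eq:step}
P_{k+1}(X_t-\vartheta_tx)=\int_0^tP_{k+1}\,\overline{Db}_s\,P_k(X_s-\vartheta_sx)\dd s,
\end{equation}
where $\overline{Db}_s$ is the average of $Db$ over the segment from $\vartheta_sx$ to $X_s$. It is bounded and tends to $Db(x)$ as $s\downarrow0$. This proves \eqref{eq:ind} for $k+1$.

Eventually $H_k=\{0\}$. Then $P_{k+1}=P_k$, and \eqref{eq:step} with Gronwall's inequality shows that $P_kX_t$ is deterministic. As $X_t$ has a density, $P_k=0$. So the spaces $H_i$ exhaust $\RR^d$. The identities $P_{k+1}Db=P_{k+1}(Db)P_k$ say that the equation is a chain. Uniform non-degeneracy follows from $N_k=M_kN_{k-1}$ and $N_kN_k^\T\asymp I$.

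For the last assertion, let $\xi\perp H_0$. By (b) and \eqref{eq:ind} with $k=1$,
\[
|\xi^\T(\EE_xX_t-m_t(x))|\lesssim(\xi^\T S_t(x)\xi)^{1/2}=O(t^{3/2}).
\]
But $\EE_xX_t-m_t(x)=t\,(b(x)-\tilde b(0,x))+o(t)$. Hence $\xi^\T(b(x)-\tilde b(0,x))=0$. \qed

\section{Discussion}\label{sec:disc}

\subsection{Uniformity and coordinates}
Theorems \ref{thm:bounds} and \ref{thm:guide} concern estimates that are uniform near $x_0$. Guiding needs this, since the approximation is restarted along the path. It is also the reason why a second-order condition suffices. At a single starting point a Gaussian approximation can be better than $\beta^*$ indicates. The criterion depends only on the vector fields and the function $\ell$. It is thus unchanged by an analytic change of the unobserved coordinates, although a nonlinear transformation of the observation can alter it.

\subsection{What is not proved}
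Analyticity is used for finite generation and for the power law of $\kappa$. We do not claim the criterion for all smooth coefficients. The bound \eqref{eq:bridge} concerns short intervals and is an average over the observed value. It is not an absolute continuity statement for fixed $T$ and $v$. The necessity in Theorem \ref{thm:guide} refers to the joint law of the path and a Gaussian endpoint, and does not exclude other ways of guiding when $\beta^*\ge1/2$.

\appendix
\section{A small-noise estimate}

\begin{lem}\label{lem:small}
Let $B$ be a Wiener process, and let $\zeta$ solve $\mathrm d\zeta_s=\eps\sum_j\mathcal Y_j(s,\zeta_s)\circ\mathrm dB_s^j$ on $[0,1]$ from a fixed point $\zeta_0$. Assume that the $\mathcal Y_j$ are smooth and bounded, with all derivatives bounded. Let $Q$ be a matrix with $m$ rows such that $g_j(s)=Q\mathcal Y_j(s,\zeta_0)$ satisfies $\sum_j\int_0^1g_jg_j^\T\dd s=I_m$. Put $U=Q(\zeta_1-\zeta_0)/\eps$, and let $\mathcal N$ be an event of $B$ with $\PP(\mathcal N)\le C_1e^{-c_1/\eps^2}$.

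There is a constant $C_0$ such that the following holds for every sufficiently small $r>0$ and all $\eps\le\eps_0(r)$. The measure $\PP(U\in\cdot\,,\ \mathcal N^c)$ dominates a measure with a density $f$, supported in $\{|u|\le r/\eps\}$ and of mass at least $1-Ce^{-c/\eps^2}$. If $\mathcal N$ is empty, or if $\mathcal N\subset\{\sup_s|\zeta_s-\zeta_0|\ge\delta\}$ for a fixed $\delta>0$, then $f$ can be chosen so that
\begin{equation}\label{eq:small}
|\log(f(u)/\varphi(u))|\le C_0\,\eps\,(1+|u|^3)\qquad\text{for }|u|\le r/\eps .
\end{equation}
The constants depend only on the dimensions, the bounds on the coefficients, $\|Q\|$, $C_1$, $c_1$ and $\delta$, except that $c$ and $\eps_0$ also depend on $r$.
\end{lem}

In Section \ref{sec:pf1}, the event $\mathcal N$ requires $(Z,R)$ to move a fixed distance from its starting point. So \eqref{eq:small} applies there.

\begin{proof}
\emph{Step 1: moment bounds.} Let $N=\sum_j\int_0^1g_j\dd B^j$, a standard normal vector. For $z\in\RR^m$ let $h_z^j(s)=\int_0^sg_j^\T z$. Let $\zeta^z$ and $\bar\zeta^z$ solve the equation with $\eps B$ replaced by $\eps B+h_z$ and by $h_z$ respectively. Take versions that are smooth in $z$, and put
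\[
\Theta(z)=Q(\zeta_1^z-\zeta_0),\qquad\bar\Theta(z)=Q(\bar\zeta_1^z-\zeta_0).
\]
Then $\bar\Theta(0)=0$ and $D\bar\Theta(0)=I_m$, and $\bar\Theta$ has bounded second derivatives on the unit ball.

The constant in the $L^p$ Burkholder--Davis--Gundy inequality is $O(\sqrt p)$. Hence, for each $K$ and each multi-index $\gamma$,
\[
\Big\|\sup_{s\le1}|\partial_z^\gamma(\zeta_s^z-\bar\zeta_s^z)|\Big\|_{L^p}\le C_{\gamma,K}\,\eps\sqrt p,\qquad|z|\le1,\quad2\le p\le K\eps^{-2}.
\]
This follows from Gronwall's inequality, by induction on $|\gamma|$. The difference solves a linear equation with bounded coefficients, and each forcing term contains a factor $\eps$ or a difference of lower order. Products are handled by H\"older's inequality, using the inductive hypothesis with a larger $K$. Inserting the case $\gamma=0$, $z=0$ into the It\^o form of the equation gives $\|\Theta(0)-\eps N\|_{L^p}\le C\eps^2p$. Define
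\[
\Xi=1+|N|+\frac1\eps\Big(\|\Theta-\bar\Theta\|_{C^1(|z|\le1)}+\sup_{s\le1,\,|z|\le1}|\zeta_s^z-\bar\zeta_s^z|+|\Theta(0)-\eps N|^{1/2}\Big).
\]
By Sobolev's inequality in $z$, we have $\|\Xi\|_{L^p}\le C\sqrt p$ for $2\le p\le\eps^{-2}$. Markov's inequality gives
\begin{equation}\label{eq:tail}
\PP(\Xi>y)\le Ce^{-cy^2},\qquad0\le y\le1/\eps .
\end{equation}

\emph{Step 2: inversion.} Let $\mathcal E=\{\eps\Xi\le r\}$, with $r$ small. On $\mathcal E$, for $|z|\le4r$,
\[
|\Theta(0)|\le\eps\Xi,\qquad\|D\Theta(z)-I_m\|\le C|z|+\eps\Xi\le\tfrac12,\qquad\sup_s|\zeta_s^z-\zeta_0|\le Cr .
\]
For $|u|\le r/\eps$, the map $z\mapsto z-\Theta(z)+\eps u$ is a contraction of the ball $\{|z|\le4r\}$ into itself. So $\Theta(z)=\eps u$ has a unique solution $z_u$ in this ball, and $|z_u|\le2\eps(\Xi+|u|)$. Put $n_u=N+z_u/\eps$. Then
\[
|n_u-u|=\eps^{-1}|\Theta(z_u)-z_u-\eps N|\le C\eps(\Xi+|u|)^2,\qquad|n_u|\le3(\Xi+|u|).
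\]
Consequently, with $C$ independent of $r$,
\begin{equation}\label{eq:ratio}
\Big|\log\frac{\varphi(n_u)}{\varphi(u)\det D\Theta(z_u)}\Big|\le C\eps\,(\Xi^3+|u|^3).
\end{equation}

\emph{Step 3: the density.} The path $B-h_N$ is independent of $N$. So replacing $N$ by an independent standard normal vector $n=N+z/\eps$ leaves the law of $B$ unchanged. The new path is $B+h_z/\eps$. For fixed $z$, the solution driven by it is almost surely $\zeta^z$. By Fubini's theorem,
\[
\PP(U\in A,\ \mathcal N^c)=\EE\int\mathbf 1_A(\Theta(z)/\eps)\,\mathbf 1_{\mathcal N^c}(B+h_z/\eps)\,\varphi(N+z/\eps)\,\eps^{-m}\dd z .
\]
Keep only the part where $\mathcal E$ holds, $|z|\le4r$ and $|\Theta(z)|\le r$. By Step 2 this part has a density $f$. On $\mathcal E$, the inequality $|z|>4r$ implies $|n|>3r/\eps$. Moreover $|U|\le\Xi$. So
\[
1-\int f\le\PP(\mathcal N)+2\PP(\mathcal E^c)+\PP(|N|>3r/\eps)\le Ce^{-c/\eps^2}.
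\]

Now suppose that $\mathcal N$ is of the special form in the statement, and take $r$ with $Cr<\delta$. By Step 2, the indicator of $\mathcal N^c$ equals one almost everywhere on the part we kept. The change of variables $u=\Theta(z)/\eps$ gives
\[
f(u)=\EE\Big[\mathbf 1_{\mathcal E}\,\frac{\varphi(n_u)}{\det D\Theta(z_u)}\Big],\qquad|u|\le r/\eps .
\]
By \eqref{eq:tail}, for small $r$ and $\eps\le\eps_0(r)$,
\begin{align*}
\EE\big[\mathbf 1_{\mathcal E}e^{C\eps\Xi^3}\big]&\le1+C\eps\,\EE\big[\mathbf 1_{\mathcal E}\,\Xi^3e^{Cr\Xi^2}\big]\le1+C'\eps,\\
\EE\big[\mathbf 1_{\mathcal E}e^{-C\eps\Xi^3}\big]&\ge\PP(\mathcal E)-C\eps\,\EE\big[\mathbf 1_{\mathcal E}\,\Xi^3\big]\ge1-C'\eps,
\end{align*}
with $C'$ independent of $r$. Together with \eqref{eq:ratio}, this proves \eqref{eq:small}.
\end{proof}

\end{document}
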